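# A Sharp $2^{1/d}-1$ Threshold for the $L_1$ Norm of a DNF under Random Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many variables of a DNF must be fixed at random before the sum of the absolute values of its Fourier coefficients becomes bounded. Suppose the terms have size at most $d$ and each variable stays live with probability $p$. The expectation of this sum is at most $2$ for $p\le 2^{1/d}-1$, and it can be arbitrarily large for every larger $p$. The proof does not use the switching lemma.

The inequality behind this threshold settles several other extremal problems. Such a DNF agrees with the parity of $n$ variables on at most a $\frac12+2^{-n/d}$ fraction of the inputs, and this is attained whenever $d$ divides $n$. The absolute values of its coefficients on sets of size $k$ sum to at most $(d/\ln 2)^k$, and the constant $\ln 2$ is optimal. A version for terms of any size shows that a majority of DNFs computing parity has size $\Omega(n^{1/4}2^{\sqrt n})$, which is tight up to a constant factor.

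## 1 INTRODUCTION

Much of what is known about learning DNF under the uniform distribution comes from the Fourier spectrum. Linial, Mansour and Nisan [LMN93] showed that the spectrum is concentrated on small sets. Mansour [Man95] showed that, for terms of size $d$, all but $\varepsilon$ of it lies on $d^{O(d\log 1/\varepsilon)}$ sets.

The central step in [Man95] is its Lemma 5.2. If a random restriction $\rho$ leaves each variable live with probability $p\le 1/(20d)$, then the expected $L_1$ norm of the coefficients of $f_\rho$ is at most $2$. With no restriction, the norm can be exponential in the number of terms. We ask at which value of $p$ the behavior changes, and which DNF is the first to become unbounded. We have not found this question in the literature.

The known estimates go through the switching lemma of Håstad [Has86], and they lose constant factors in $p$. For the sum of the absolute values of the coefficients on sets of size $k$, the bound in [Man95] is $2(20d)^k$. Lecomte and Tan [LT21] obtain $4^k\binom{dk}{k}\le(4ed)^k$ from the encoding argument of [Raz95]. Tal [Tal17] proves bounds of the right order for circuits of every constant depth. The correlation of a DNF with parity is known to be $2^{-\Omega(n/d)}$, and $2^{-\Omega(n/\log m)}$ when there are $m$ terms (see [IMP12, Has14]). In all these bounds a lost constant costs an exponential factor.

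Exact constants are known for some related quantities. Paturi, Pudlák and Zane [PPZ99] proved that a CNF with clauses of size $d$ has at most $2^{n-d^{-1}n}$ isolated solutions, and that depth three AND/OR circuits for parity have size $\Theta(n^{1/4}2^{\sqrt n})$. Amano [Ama11] used their method to find the exact constant in Boppana's bound [Bop97] on average sensitivity. Hirahara [Hir17] used it to bound by $2^{2-n/(\log m+3)}$ the correlation with parity of an $m$-clause CNF that has *one-sided* error. One-sided error is needed there to make the solutions isolated.

We show that the threshold is exactly
$$p_d=2^{1/d}-1,$$
and that the read-once DNF attains it. The upper bound follows from a stronger inequality on the derivatives of all orders of a DNF. Two examples were used in [Man95] to test tightness, the read-once DNF and the OR of disjoint parities. Our inequality shows that the first is extremal for the $L_1$ norm and the second for correlation with parity, with errors allowed on both sides. It also gives the optimal constant, $2/\ln 2$, in the switching lemma for Fourier degree.

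We then remove the bound on the size of the terms. A DNF with $d2^d$ terms satisfies the same inequality up to a constant factor. It follows that the lower bound of [PPZ99] still holds when the top gate is a majority. The earlier correlation bounds give $2^{\Omega(\sqrt n)}$ for this model.

Our method assigns to each input a monotone function, which records the sets of variables that meet every satisfied term. Several of its ingredients have predecessors. Inclusion–exclusion is applied to the spectrum of a DNF in [Baz09], and a signed expansion of CNFs is used for agnostic learning in [Ghe27]. The closest idea is in [LT21], where $|\hat f(S)|$ is bounded through the probability that the satisfied terms cover $S$. The equation $(1+p)^d=2$ occurs in Beame's count of encodings [Bea94], and in the Bohr radius of functions of $d$ variables [DMP18]. Our treatment of long terms was suggested by Schuler's width reduction [Sch05].

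Section 2 sets up the notation. Section 3 derives the threshold and its consequences from two lemmas, whose proofs are in Sections 4 and 5. Section 6 handles terms of unbounded size. Appendix A contains the matching lower bounds for read-once DNF.

## 2 NOTATION

### 2.1 FOURIER TRANSFORM

We consider real functions on $\{0,1\}^n$ under the uniform distribution. Boolean functions take the values $0$ and $1$, and $\log$ has base $2$. For $S\subseteq[n]=\{1,\dots,n\}$ let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat f(S)=E[f\chi_S]$. We write
$$L_{1,k}(f)=\sum_{|S|=k}|\hat f(S)|,\qquad L_1(f)=\sum_S|\hat f(S)|.$$
The degree $\deg(f)$ is the largest size of a set with a nonzero coefficient. Constant functions have degree $0$. A function is *$M$-sparse* if at most $M$ of its coefficients are nonzero.

### 2.2 DERIVATIVES

Let $D_Sf(x)$ be the average of $f(y)\chi_S(y)$ over the $2^{|S|}$ inputs $y$ that agree with $x$ outside $S$. Equivalently,
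$$D_Sf=\sum_{R\supseteq S}\hat f(R)\chi_{R\setminus S}.$$
Put $I_S(f)=E|D_Sf|$. For a vector $z$ of nonnegative weights let $z^S=\prod_{i\in S}z_i$, and define
$$N_z(f)=\sum_S z^S I_S(f).$$
We write $N_t$ when all the weights equal $t$.

If $S\subseteq R$, then $\hat f(R)$ is a coefficient of $D_Sf$, so $|\hat f(R)|\le I_S(f)$. Hence
$$\sum_S z^S|\hat f(S)|\le N_z(f), \tag{1}$$
and, for every set $R$,
$$|\hat f(R)|\prod_{i\in R}(1+z_i)=\sum_{S\subseteq R}z^S|\hat f(R)|\le N_z(f). \tag{2}$$
For Boolean $f$ we have $|D_Sf|\le1$, so Parseval's identity gives
$$\sum_R(1+t)^{|R|}\hat f(R)^2=\sum_S t^{|S|}E[(D_Sf)^2]\le N_t(f). \tag{3}$$

### 2.3 RANDOM RESTRICTION

A random restriction $\rho$ with parameter $p$ leaves each variable live with probability $p$, independently, and gives the other variables uniform random values. We regard the restricted function $f_\rho$ as a function on $\{0,1\}^n$ that ignores the fixed variables.

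If every variable of $S$ is live, then $D_S(f_\rho)=(D_Sf)_\rho$. Otherwise $D_S(f_\rho)=0$. Therefore $E_\rho[I_S(f_\rho)]=p^{|S|}I_S(f)$, and
$$E_\rho[N_t(f_\rho)]=N_{pt}(f). \tag{4}$$
Throughout, $p_d=2^{1/d}-1$. Note that $(\ln 2)/d\le p_d\le 1/d$.

### 2.4 HITTING FUNCTIONS

Let $\mathcal H$ be a family of subsets of $[n]$. Its *hitting function* $h(r)$, for $r\in\{0,1\}^n$, equals $1$ if the set $\{i:r_i=1\}$ meets every member of $\mathcal H$, and $0$ otherwise. It has a unique multilinear expansion $h=\sum_Sc_Sr^S$, where $r^S=\prod_{i\in S}r_i$. For any multilinear polynomial we define
$$\Big\|\sum_Sc_Sr^S\Big\|_z=\sum_S|c_S|z^S.$$
This quantity satisfies the triangle inequality. It is multiplicative for polynomials in disjoint sets of variables.

A term $T$ is a conjunction of literals on distinct variables, and $V(T)$ is the set of their indices. Given a DNF and an input $y$, let $h_y$ be the hitting function of the family
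$$\mathcal H_y=\{V(T): T\text{ is a term satisfied by }y\}.$$
We denote its coefficients by $c_S(y)$.

## 3 THE MAIN RESULTS

Our main theorem locates the threshold.

**Theorem 3.1** *Let $\rho$ be a random restriction with parameter $p$. If $p\le p_d$, then every DNF $f$ with terms of size at most $d$ satisfies*
$$E_\rho[L_1(f_\rho)]\le(1+p)^d\Pr[f=1]\le2.$$
*If $p>p_d$, then $E_\rho[L_1(f_\rho)]$ is unbounded over such DNFs.*

The upper bound is a consequence of the following weighted inequality.

**Theorem 3.2** *Let $f$ be a DNF, let $z$ be a vector of nonnegative weights, and let $1\le W\le2$. Suppose that $\prod_{i\in V(T)}(1+z_i)\le W$ for every term $T$. Then*
$$N_z(f)\le W\Pr[f=1]\qquad\text{and}\qquad N_z(1-f)\le1.$$

If no two terms can be satisfied together, the first bound follows from the triangle inequality. The theorem says that overlaps between terms cost nothing as long as $W\le2$.

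The proof rests on two lemmas. The first, proved in Section 4, passes from the derivatives of a DNF to its hitting functions.

**Lemma 3.3** *For every DNF $f$ and every set $S$, we have $I_S(1-f)\le E_y|c_S(y)|$.*

The second, proved in Section 5, bounds a single hitting function.

**Lemma 3.4** *Let $h$ be the hitting function of a nonempty family $\mathcal H$, and suppose that $\prod_{i\in C}(1+z_i)\le2$ for every $C\in\mathcal H$. Then, for every $C\in\mathcal H$,*
$$\|h\|_z\le\prod_{i\in C}(1+z_i)-1\le1.$$

**Proof of Theorem 3.2:** For nonempty $S$ we have $I_S(f)=I_S(1-f)$. By Lemma 3.3,
$$\sum_{S\ne\emptyset}z^SI_S(f)\le E_y\Big[\sum_{S\neq\emptyset}z^S|c_S(y)|\Big].$$
If $f(y)=0$, then $h_y$ is the constant $1$ and the inner sum vanishes. If $f(y)=1$, the inner sum is at most $W-1$ by Lemma 3.4. The left side is therefore at most $(W-1)\Pr[f=1]$. Adding $I_\emptyset(f)=\Pr[f=1]$ gives the first bound, and adding $I_\emptyset(1-f)=\Pr[f=0]$ gives the second. $\square$

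**Proof of Theorem 3.1:** By (1) and (4), $E_\rho[L_1(f_\rho)]\le E_\rho[N_1(f_\rho)]=N_p(f)$. For $p\le p_d$, apply Theorem 3.2 with $W=(1+p)^d$. The case $p>p_d$ follows from Theorem A.1. $\square$

### 3.1 TERMS OF BOUNDED SIZE

In this subsection $f$ is a DNF with terms of size at most $d$, and $g=1-f$. The two functions have the same coefficients on nonempty sets, up to sign, and $N_{p_d}(g)\le1$. Inequality (1) gives the first corollary.

**Corollary 3.5** *For $k\ge1$, we have $L_{1,k}(f)\le p_d^{-k}\le(d/\ln2)^k$.*

For all $d$ and $k$, the bound $p_d^{-k}$ is attained to within a factor $12k^{3/2}$ (Theorem A.2).

Next we bound a single coefficient. The *fractional cover number* $\tau(S)$ is the least total of nonnegative weights on the terms such that each variable of $S$ appears in terms of total weight at least $1$. It is infinite if some variable of $S$ appears in no term. Clearly $\tau(S)\ge|S|/d$.

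**Corollary 3.6** *For nonempty $S$,*
$$|\hat f(S)|\le2^{-\tau(S)}\le2^{-|S|/d}.$$
*In particular, $f$ agrees with $x_1\oplus\dots\oplus x_n$ with probability at most $\frac12+2^{-n/d}$. Equality is possible whenever $d$ divides $n$.*

**Proof:** If $\tau(S)$ is infinite, the coefficient is zero. Otherwise, linear programming duality gives numbers $\theta_i\ge0$, supported on $S$, whose sum is $\tau(S)$ and whose sum over each term is at most $1$. Theorem 3.2 applies with $z_i=2^{\theta_i}-1$, and (2) gives $2^{\tau(S)}|\hat g(S)|\le1$. The probability of agreement with parity is $\frac12-\hat f([n])$.

For equality we use the example from [Has86, Man95]. Split the variables into $t$ blocks $B_1,\dots,B_t$ of size at most $d$, and let $f$ be the OR of their parities. Then
$$1-f=\prod_{j=1}^t\frac{1+\chi_{B_j}}2,\qquad\hat f([n])=-2^{-t}. \tag{5}$$
Take $t=n/d$. $\square$

The switching lemma bounds the probability that $\deg(f_\rho)\ge k$ by $(5pd)^k$. For small $p$, Håstad's calculation allows about $4.16$ in place of $5$. We obtain $2/\ln2<2.89$.

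**Corollary 3.7** *For $0<p\le p_d$ and $k\ge1$,*
$$\Pr_\rho[\deg(f_\rho)\ge k]\le\Big(\frac{2p}{p+p_d}\Big)^k\le\Big(\frac{2pd}{\ln 2}\Big)^k.$$

**Proof:** Let $t=p_d/p\ge1$. By (4), $E_\rho[N_t(g_\rho)]\le1$.

Suppose that $\deg(f_\rho)\ge k$, and let $R$ be a largest set with $\hat g_\rho(R)\ne0$. Then $D_Rg_\rho$ is the constant $\hat g_\rho(R)$. It is an average of $2^{|R|}$ integers, so its absolute value is at least $2^{-|R|}$. By (2),
$$N_t(g_\rho)\ge\Big(\frac{1+t}2\Big)^{|R|}\ge\Big(\frac{1+t}2\Big)^k.$$
Markov's inequality completes the proof. $\square$

Theorem A.3 shows that the base $2p/(p+p_d)$ is optimal up to a factor $1+O(p^2d^2)$. In particular, the constant $2/\ln2$ cannot be lowered.

We also recover the main theorem of [Man95] without the switching lemma. The constant in the exponent of the sparsity drops from $40$ to $2$.

**Corollary 3.8** *For $k\ge1$, we have $\sum_{|S|\ge k}\hat f(S)^2\le2^{-k/d}$. For $0<\varepsilon\le\frac12$, there is an $M$-sparse function $q$ with $E[(f-q)^2]\le\varepsilon$ and $M\le(2d)^{2d\log(1/\varepsilon)}$.*

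**Proof:** The first statement follows from (3) applied to $g$.

For the second, let $p=p_d$ and $\theta=1/(d\log 2d)$. Since $p/(1+p)=1-2^{-1/d}\ge1/(2d)$, we have $p^\theta(1+p)^{1-\theta}\ge1$. Hölder's inequality, with (1) and (3), gives
$$\sum_S|\hat g(S)|^{2-\theta}\le\Big(\sum_Sp^{|S|}|\hat g(S)|\Big)^\theta\Big(\sum_S(1+p)^{|S|}\hat g(S)^2\Big)^{1-\theta}\le1.$$
Discard the coefficients of $g$ of absolute value at most $\varepsilon^{1/\theta}$. Their squares sum to at most $\varepsilon$, and at most $\varepsilon^{1-2/\theta}$ coefficients remain. Let $q$ be $1$ minus the remaining function. Its sparsity is at most $1+\varepsilon^{1-2/\theta}\le\varepsilon^{-2/\theta}$, which is the stated bound. $\square$

We do not claim that Corollary 3.8 is sharp. The function in (5) has $\sum_Sb^{|S|/d}\hat g(S)^2=((1+b)/4)^t$, so the best base in the tail bound lies between $2$ and $3$. We leave its value open, as well as the best constant in Corollary 3.7 when degree is replaced by decision tree depth.

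### 3.2 A BOUNDED NUMBER OF TERMS

The next theorem, proved in Section 6, places no limit on the size of the terms.

**Theorem 3.9** *Let $f$ be a DNF with at most $m$ terms. For every integer $d\ge8$,*
$$N_{p_d}(1-f)\le\exp\Big(\frac{17m}{d2^d}\Big).$$

The exponent is tight up to the constant $17$, as shown after Theorem A.1. Thus a DNF with $m$ terms behaves like one with terms of size $\log m-\log\log m+O(1)$. Combining the theorem with (2) gives
$$|\hat f([n])|\le2^{-n/d}\exp\Big(\frac{17m}{d2^d}\Big). \tag{6}$$

**Corollary 3.10** *Let $64n\le m\le2^{n-1}$ and $\lambda=\log(m/n)$. The largest value of $|\hat f([n])|$ over DNFs with at most $m$ terms is*
$$2^{-n/(\lambda+\log\lambda)\,\pm\,O(1+n/\lambda^2)}.$$

**Proof:** For the upper bound, use (6) with $d=\lceil\lambda+\log\lambda\rceil$. Then $d\ge8$ and $m/(d2^d)\le n/\lambda^2$.

For the lower bound, take $d=\lfloor\lambda+\log\lambda\rfloor$, so that $\lambda\le d\le n$. Use (5) with $t=\lceil n/d\rceil$. The number of terms is at most $t2^{d-1}\le n2^d/d\le m$.

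In both cases $n/d$ differs from $n/(\lambda+\log\lambda)$ by $O(n/\lambda^2)$. $\square$

For $m\ge2^{\sqrt n}$ this determines the correlation up to a constant factor.

Now consider a depth three circuit whose top gate is the majority of an odd number of DNFs or CNFs. These may be repeated and may share bottom gates. Its *size* is the fan-in of the top gate plus the number of bottom gates.

**Corollary 3.11** *The smallest such circuit computing the parity of $n$ variables has size $\Theta(n^{1/4}2^{\sqrt n})$.*

**Proof:** By [PPZ99], parity is computed by an OR of CNFs with $O(n^{1/4}2^{\sqrt n})$ gates in total. An OR of $t$ inputs is the majority of these inputs and $t-1$ copies of the constant $1$. This gives the upper bound.

For the lower bound, let $n$ be large. Suppose parity is the majority of $f_1,\dots,f_t$, and there are $m$ bottom gates. Then $\chi_{[n]}\sum_i(1-2f_i)\ge1$ on every input. Taking expectations, as in [HMP+93], gives
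$$2\sum_{i=1}^t|\hat f_i([n])|\ge1.$$
Let $d=\lceil\sqrt n-\frac14\log n\rceil$. If $m\ge d2^d$, then $m\ge\frac12n^{1/4}2^{\sqrt n}$ and we are done. Otherwise, apply (6) to each $f_i$ or its complement. This gives $t\ge\frac12e^{-17}2^{n/d}$. Finally,
$$n/d\ge2\sqrt n-d\ge\sqrt n+\tfrac14\log n-1. \qquad\square$$

## 4 ERASING VARIABLES

In this section we relate the derivatives of a DNF to its hitting functions. To *erase* a set $R$ of variables is to delete every term containing one of them. The resulting function ignores those variables, so it is annihilated by any derivative that involves one of them. We may therefore add such functions to $1-f$ without changing the derivative.

**Lemma 3.3** *For every DNF $f$ and every set $S$, we have $I_S(1-f)\le E_y|c_S(y)|$.*

**Proof:** For $R\subseteq[n]$ define
$$g_R(y)=\prod_{T:\,V(T)\cap R=\emptyset}(1-T(y)).$$
Thus $g_\emptyset=1-f$. Also, $g_R(y)=1$ exactly when $R$ meets every term satisfied by $y$. So $g_R(y)$ is the value of $h_y$ at the indicator vector of $R$, and Möbius inversion gives
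$$c_S(y)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}g_R(y).$$

Apply $D_S$ to both sides, as functions of $y$. If $R\subseteq S$ is nonempty, then $g_R$ does not depend on the variables of $R$, and hence $D_Sg_R=0$. Only $R=\emptyset$ remains, so
$$D_Sc_S=(-1)^{|S|}D_S(1-f).$$
By the definition of $D_S$, the value $|D_Sc_S(x)|$ is at most the average of $|c_S(y)|$ over the inputs $y$ that agree with $x$ outside $S$. Averaging over $x$ proves the lemma. $\square$

The coefficient $c_S(y)$ vanishes unless the terms satisfied by $y$ cover $S$, and it is at most $2^{|S|}$ in absolute value. The lemma therefore refines Fact 9 of [LT21], which bounds $|\hat f(S)|$ by $2^{|S|}$ times the probability of such a cover.

## 5 BOUNDING THE COEFFICIENTS OF A HITTING FUNCTION

In the previous section we replaced the DNF by one family of sets for each input. The signs of the literals play no further role. We now expand a hitting function along one member of its family.

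**Lemma 3.4** *Let $h$ be the hitting function of a nonempty family $\mathcal H$, and suppose that $\prod_{i\in C}(1+z_i)\le2$ for every $C\in\mathcal H$. Then, for every $C\in\mathcal H$,*
$$\|h\|_z\le\prod_{i\in C}(1+z_i)-1\le1.$$

**Proof:** We use induction on $|\mathcal H|$. Fix $C\in\mathcal H$. Since $h(r)=1$ requires $r_i=1$ for some $i\in C$, on $\{0,1\}^n$ we have
$$h=\Big(1-\prod_{i\in C}(1-r_i)\Big)h=\sum_{\emptyset\ne U\subseteq C}(-1)^{|U|+1}r^Uh.$$

Let $h_U$ be the hitting function of the members of $\mathcal H$ that are disjoint from $U$. When $r^U=1$, all the other members are already hit. Hence $r^Uh=r^Uh_U$ on $\{0,1\}^n$. The function $h_U$ does not involve the variables of $U$, so $r^Uh_U$ is multilinear and $\|r^Uh_U\|_z=z^U\|h_U\|_z$.

The family defining $h_U$ omits $C$. If it is empty then $h_U=1$, and otherwise the induction hypothesis applies. In both cases $\|h_U\|_z\le1$. Therefore
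$$\|h\|_z\le\sum_{\emptyset\ne U\subseteq C}z^U=\prod_{i\in C}(1+z_i)-1. \qquad\square$$

For long terms we need a version that allows a set of exceptional variables.

**Lemma 5.1** *Let $h$ be the hitting function of $\mathcal H$. Suppose $Y$ is a set with $|C\setminus Y|\le d$ for every $C\in\mathcal H$. Then $\|h\|_{p_d}\le2^{2|Y|/d}$.*

**Proof:** Write $p=p_d$, and split according to the values of $r$ on $Y$:
$$h=\sum_{A\subseteq Y}r^A\prod_{i\in Y\setminus A}(1-r_i)\cdot h^A.$$
Here $h^A$ is the hitting function of $\{C\setminus Y:C\in\mathcal H,\ C\cap A=\emptyset\}$. These sets have size at most $d$. So $\|h^A\|_p\le1$, by Lemma 3.4 or because the family is empty. Hence
$$\|h\|_p\le\sum_{A\subseteq Y}p^{|A|}(1+p)^{|Y|-|A|}=(1+2p)^{|Y|}\le(1+p)^{2|Y|}=2^{2|Y|/d}. \qquad\square$$

## 6 TERMS OF UNBOUNDED SIZE

To prove Theorem 3.9 we construct, for each input, a small set $Y$ as in Lemma 5.1. A long satisfied term can be handled in two ways. Putting only its excess variables in $Y$ is cheap, but many correlated terms may need this at once. Putting all its variables in $Y$ costs more, but the terms handled this way use disjoint sets of new variables, so their probabilities multiply. We choose between the two at random, and charge the cost of the first to the second.

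**Proof of Theorem 3.9:** Let the terms be $T_1,\dots,T_m$, and write $p=p_d$. By Lemma 3.3,
$$N_p(1-f)\le E_y\|h_y\|_p.$$

Fix $y$. Let $u_1,\dots,u_m$ be independent and uniform in $[0,1]$, and start with $X=Z=\emptyset$. For $i=1,\dots,m$, let $V_i=V(T_i)\setminus Z$, using the current $Z$, and let $\ell_i=|V_i|$. If $y$ does not satisfy $T_i$, or if $\ell_i\le d$, do nothing. Otherwise:

- If $u_i\le(\ell_i-d)/\ell_i$, add all of $V_i$ to $Z$.
- If not, add the first $\ell_i-d$ elements of $V_i$ to $X$.

At the end, every satisfied term has at most $d$ variables outside $X\cup Z$. By Lemma 5.1, $\|h_y\|_p\le2^{2(|X|+|Z|)/d}$ for every choice of $u$.

Consider a step in which one of the two actions is taken. Conditioned on the past, the expected increase of $|Z|$ is $\ell_i-d$, and $|X|$ increases by at most this amount. Hence $E_u|X|\le E_u|Z|$. Some choice of $u$ therefore has $|X|+|Z|\le2E_u|Z|$. By Jensen's inequality,
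$$\|h_y\|_p\le2^{4E_u|Z|/d}\le E_u\big[2^{4|Z|/d}\big].$$

Now let $y$ be random as well. Let $J$ be the set of steps at which $Z$ grows. Each possible value of $J$ determines the sets $V_i$ for $i\in J$. They are disjoint, have sizes $\ell_i>d$, and have union $Z$. For this value to occur, $y$ must satisfy the literals of $T_i$ on $V_i$, and $u_i$ must be at most $(\ell_i-d)/\ell_i$, for every $i\in J$. Its probability is thus at most
$$\prod_{i\in J}\frac{\ell_i-d}{\ell_i}\,2^{-\ell_i}.$$
Summing over the possible values of $J$,
$$E_{y,u}\big[2^{4|Z|/d}\big]\le\sum_{J\subseteq[m]}\beta^{|J|}=(1+\beta)^m,\qquad\text{where }\ \beta=\max_{\ell>d}\frac{\ell-d}{\ell}\,2^{(4/d-1)\ell}.$$
Put $\ell=d+j$. Since $d\ge8$,
$$\beta\le\frac{16}{d2^d}\max_{j\ge1}j2^{-j/2}\le\frac{17}{d2^d},$$
where the maximum over integers is attained at $j=3$. The theorem follows from $(1+\beta)^m\le e^{\beta m}$. $\square$

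## A READ-ONCE DNF

We return to the read-once DNF studied in the appendix of [Man95], and let the number of terms grow. Let $f$ have $m$ terms of size $d$ on disjoint sets of variables, and let
$$g=1-f=\prod_{j=1}^m(1-T_j).$$
Under a random restriction the factors are independent. Put $a=(1-p)/2$. With probability $1-(a+p)^d$, a given term is falsified and its factor becomes $1$. With probability $\binom d\ell p^\ell a^{d-\ell}$, it is not falsified and has $\ell$ live variables. For $\ell=0$ its factor is then $0$.

The first theorem shows that the threshold cannot be raised.

**Theorem A.1** *For this DNF,*
$$E_\rho[L_1(g_\rho)]=\Big(1+\frac{(1+p)^d-2}{2^d}\Big)^m.$$
*Hence, for $p>p_d$, the expectation $E_\rho[L_1(f_\rho)]$ tends to infinity with $m$.*

**Proof:** The complement of a term of size $\ell$ has $L_1$ norm $2-2^{1-\ell}$, including when $\ell=0$. The expected norm of one factor is therefore
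$$1-(a+p)^d+2(a+p)^d-2(a+p/2)^d=1+\frac{(1+p)^d-2}{2^d}.$$
The norm is multiplicative over disjoint sets of variables, and $L_1(f_\rho)\ge L_1(g_\rho)-1$. $\square$

Apply this formula to terms of size $d+1$, with $p=p_d$ and $d\ge8$. By (1) and (4),
$$N_{p_d}(g)\ge(1+2^{-d}p_d)^m\ge\exp\Big(\frac m{2d2^d}\Big).$$
So the exponent in Theorem 3.9 has the right order.

The second theorem matches Corollary 3.5 at every level.

**Theorem A.2** *For all $d,k\ge1$ there is an $m$ such that $L_{1,k}(f)\ge p_d^{-k}/(12k^{3/2})$.*

**Proof:** Multiplying the expansions of the factors gives
$$\sum_kL_{1,k}(g)t^k=\Big(1-2^{-d}+2^{-d}\big((1+t)^d-1\big)\Big)^m.$$
Let $Y_1,Y_2,\dots$ be independent, with $\Pr[Y_i=\ell]=\binom d\ell p_d^\ell$ for $1\le\ell\le d$. These probabilities sum to $1$. Let $B$ be binomial with parameters $m$ and $2^{-d}$. Comparing coefficients,
$$p_d^kL_{1,k}(f)=\sum_j\Pr[B=j]\,\Pr[Y_1+\dots+Y_j=k]. \tag{7}$$

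Let $v_k$ be the probability that some partial sum of the $Y_i$ equals $k$, with $v_0=1$. Splitting according to the last partial sum that is at most $k$,
$$1=\sum_{\ell=0}^kv_{k-\ell}\Pr[Y_1>\ell]\le v_k+E[Y_1]-1.$$
Since $E[Y_1]=2d(1-2^{-1/d})\le2\ln2$, we get $v_k\ge0.6$. Thus $\Pr[Y_1+\dots+Y_j=k]\ge0.6/k$ for some $1\le j\le k$.

Take $m=j2^d$. Then $B$ has mean and mode $j$, and variance at most $j$. By Chebyshev's inequality, $|B-j|<2\sqrt j$ with probability at least $3/4$. This range contains at most $5\sqrt j$ integers, so $\Pr[B=j]\ge0.15/\sqrt k$. Substituting in (7) proves the theorem. $\square$

The last theorem matches Corollary 3.7.

**Theorem A.3** *Fix $d$ and $0<p\le p_d$. Suppose there are positive constants $A$ and $\gamma$ such that $\Pr_\rho[\deg(f_\rho)\ge k]\le A\gamma^k$ for all $m,k\ge1$. Then*
$$\gamma\ge\frac{2p}{p+p_d+2dp^2}.$$

**Proof:** Let $t=(p+p_d+2dp^2)/(2p)$. When no factor of $g_\rho$ is zero, the degrees of the factors add. Hence
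$$E_\rho\big[t^{\deg(f_\rho)}\big]\ge\big(1-(a+p)^d+(a+pt)^d-a^d\big)^m.$$
We claim that the base on the right exceeds $1$. Using $p_d\le1$, and $1+x>e^{x/2}$ for $0<x\le1$,
$$2^d(a+pt)^d=(1+p_d+2dp^2)^d\ge2(1+dp^2)^d>2e^{p^2d^2/2}.$$
On the other hand,
$$2^d\big((a+p)^d+a^d\big)=(1+p)^d+(1-p)^d\le e^{pd}+e^{-pd}\le2e^{p^2d^2/2}.$$
This proves the claim, so the expectation tends to infinity with $m$. If $\gamma t<1$, the hypothesis would bound it by $1+A\sum_{k\ge1}(\gamma t)^k$, independently of $m$. Therefore $\gamma\ge1/t$. $\square$
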